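\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=2.5cm]{geometry}
\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\M{\mathcal{M}}
\def\U{\mathcal{U}}
\def\B{\mathcal{B}}
\def\G{\mathcal{G}}
\def\Risk{\mathcal{R}}
\def\op{\mathrm{op}}
\newtheorem{Assumption}{Assumption}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}[section]

\title{\bf Average marginal effects with nonparametric loadings and arbitrarily weak factors:\\ minimax rates up to logarithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how well the effect of a continuous treatment can be learned from an $N\times T$ panel of outcomes and treatments, with no auxiliary data. Potential outcomes load on a fixed number of bounded factors of any strength. Each unit's loadings are unknown functions of the treatment with H\"older smoothness $s\ge2$. Errors are strictly exogenous and jointly sub-Gaussian, with unknown dependence, and risk is conditional on the treatments. For every treatment array, we bound the minimax risk on both sides by the largest effect of a random signal that can pass for noise. The two bounds differ by a factor of four and a doubling of the number of factors. When treatments have smooth conditional densities bounded away from zero and $N,T$ are polynomially related, the minimax rate for the trimmed average marginal effect is, up to logarithms,
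$$\frac1N+\frac1T+\frac{N^{3/(4s)}+T^{3/(4s+2)}}{\sqrt{NT}}.$$
Hence no finite smoothness gives the rate $(NT)^{-1/2}$. Under the same conditions, we find the exact exponents of the panel shapes in which time-specific and unit-specific effects have parametric rates, on average over dates or units. Our estimator establishes what is statistically possible and is not shown to be computationally efficient.
\end{abstract}

\section{Introduction}
We want to measure the effect of a continuous treatment when the confounders are latent factors about which nothing else is observed. Unit $i\in\{1,\dots,N\}$ receives the dose $d_{it}\in\R$ at date $t\in\{1,\dots,T\}$. Its potential outcomes follow the model of \cite{beyhum},
\begin{equation}\label{model}
y_{it}(d)=m_{it}(d)+u_{it}(d),\qquad m_{it}(d)=\lambda_i(d)^\top f_t,
\end{equation}
with factors $f_t\in\R^R$ and loading functions $\lambda_i:\R\to\R^R$. We observe only $d_{it}$ and $y_{it}=y_{it}(d_{it})$. Given a known weight function $w:\R\to[0,1]$, the time-specific, unit-specific and overall average marginal effects (AME) in the sample are
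$$\Delta_t=\frac1N\sum_{i=1}^Nw(d_{it})m_{it}'(d_{it}),\qquad \Delta_i=\frac1T\sum_{t=1}^Tw(d_{it})m_{it}'(d_{it}),\qquad \Delta=\frac1N\sum_{i=1}^N\Delta_i .$$

\cite{beyhum} points out that matrix completion cannot be applied dose by dose, because a given dose is almost never observed. He therefore extracts the factors from a second panel in which all of them are strong, and takes the loadings to be combinations of finitely many known functions. This leaves a basic question open. What does \eqref{model} itself reveal, when there is no second panel, the loadings are nonparametric, and some factors may be too weak to detect?\\

\noindent\textbf{Contributions.}
We work in the fixed-effects framework. Loadings and factors may be related to the realized doses in any way, and risk is conditional on the doses. The number of factors is bounded, the factors are bounded, and the loadings lie in a H\"older ball of order $s\ge2$. The errors are strictly exogenous and jointly sub-Gaussian, with unknown serial and cross-sectional dependence.

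Our first result holds for every array of doses and every linear counterfactual parameter. Call a random $R$-factor signal \emph{hidden} if its values at the realized doses satisfy the assumption placed on the errors. Let $\omega_R$ be the largest expected size of the parameter at a hidden signal. Theorem \ref{th.design} shows that the minimax risk lies between $\omega_R/2$ and $2\omega_{2R}$. The upper bound is attained by replacing least squares with a convex criterion chosen for the doses at hand.

Our main result, Theorem \ref{th.rate}, evaluates these bounds. Suppose that the doses have smooth conditional densities bounded away from zero on an interval, that $w$ trims the ends of that interval, and that $N$ and $T$ are polynomially related. The densities are unknown and may differ in every cell. Up to logarithms, the minimax rate for $\Delta$ is then
\begin{equation}\label{rho}
\rho=\frac1N+\frac1T+\frac{N^{3/(4s)}+T^{3/(4s+2)}}{\sqrt{NT}} .
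\end{equation}
The rates for $\Delta_t$ and $\Delta_i$, in mean absolute error over dates and units, are $N^{-1/2}+\rho$ and $T^{-1/2}+\rho$. The lower bounds hold for every dose distribution in the class. With uniform doses and $T\le N$, the lower bound for $\Delta$ persists under independent Gaussian errors of known variance (Theorem \ref{th.gauss}).

Two conclusions follow under these conditions. First, the auxiliary panel is not needed for parametric rates on the heterogeneous effects. Time-specific effects have rate $N^{-1/2}$ until $N$ reaches $T^{\min(2,\,2s/3)}$, unit-specific effects have rate $T^{-1/2}$ until $T$ reaches $N^{\min(2,\,(2s+1)/3)}$, and both exponents are sharp. For $s\ge3$ they match the exponents in Beyhum's conditions $\sqrt N/T\to0$ and $\sqrt T/L\to0$, with $N$ in place of the number $L$ of auxiliary series. Second, knowledge of the factors does matter for the overall effect. In a square panel with $s\ge3$, not knowing them multiplies the minimax error by $T^{3/(4s)}$, up to logarithms.\\

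\noindent\textbf{Related literature.}
For a common linear slope with interactive fixed effects \citep{bai}, weak factors are studied by \cite{zhu} and \cite{awz}. The latter paper obtains the rate $1/\min(N,T)$ at any factor strength, which is parametric in square panels. This corresponds to the first two terms of \eqref{rho}. The last term arises because each unit has its own response curve. \cite{chlz} allow linear slopes with a factor structure, and \cite{juodis} study the variance-weighted effects targeted by factor-augmented regressions under heterogeneity.

Causal matrix completion deals with discrete treatments \citep{athey,baing,ffw}. Recent contributions include unit-level guarantees with unknown propensities under a signal strength condition \citep{mehrotra} and bias-robust inference \citep{alex}. Weights whose imbalance is small in operator norm appear in \cite{wang}, \cite{awz} and \cite{alex}. We use this idea together with the integration by parts of \cite{stoker} and the augmentation of \cite{hw}.

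For linear functionals on convex sets, \cite{donoho} shows that a two-point modulus of continuity determines the minimax risk; see also \cite{ak}. Factor models are not convex. For finite unions of convex sets, \cite{cailow} and \cite{jn} give bounds involving the logarithm of the number of sets, and our Lemma \ref{lm.cond} is a dual form of their union bound. Theorem \ref{th.design} has no such factor, because it uses a different modulus and lets the dependence of the errors be unknown. Its proof combines the minimum distance principle \citep{donoholiu} with the duality between convex functions and conditional expectations, familiar from \cite{strassen} and from information design \citep{dm}. We are not aware of an earlier statement of Theorem \ref{th.design} or of the rate \eqref{rho}.\\

\noindent\textbf{Outline.}
Section \ref{sec.est} defines the estimator and Section \ref{sec.th} states the main results. Section \ref{sec.ext} treats known factors and persistent treatments, and Section \ref{sec.ccl} concludes. Proofs are in the Appendix.\\

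\noindent\textbf{Notation.}
We write $[n]=\{1,\dots,n\}$ and $\ell=\log(NT)$. The Euclidean or Frobenius norm is $\|\cdot\|_2$ and the operator norm is $\|\cdot\|_\op$. For $g:\R\to\R$ and $k=\lceil s\rceil-1$, $\|g\|_{C^s}$ is the largest of the supremum norms of $g,\dots,g^{(k)}$ and the $(s-k)$-H\"older constant of $g^{(k)}$. The array of doses is $D=(d_{it})$. For an array of functions $h=(h_{it})$, we let $h^D=(h_{it}(d_{it}))\in\R^{NT}$. Thus $y=m^D+u$ with $u=(u_{it}(d_{it}))$. Positive constants $c,C$ may change from line to line. They depend only on $w$ and on the constants $R,s,\sigma,C_0$ of our assumptions.

\section{Estimation}\label{sec.est}
The parameter space is
$$\M_R=\Big\{m:\ m_{it}(d)=\sum_{k=1}^R\lambda_{ik}(d)f_{tk},\ \ \|\lambda_{ik}\|_{C^s}\le1,\ \ |f_{tk}|\le1\Big\}.$$
Loadings may be small or zero, so $R$ is only an upper bound on the number of factors. Note that $\M_R-\M_R=\M_{2R}$. A random element of $\M_R$ means a random choice of loadings and factors. For a random vector $z\in\R^{NT}$, we write $z\in\U(\sigma)$ if
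$$\E[\exp(a^\top z)]\le\exp(\sigma^2\|a\|_2^2/2)\quad\text{for all }a\in\R^{NT}.$$

A \emph{target} is a vector $\theta(m)$ of linear combinations of finitely many values and first derivatives of the $m_{it}$, together with a norm $\|\cdot\|$. It may depend on $D$. Our three main targets are:
\begin{itemize}
\item $\Delta$, with the absolute value;
\item $(\Delta_t)_{t\in[T]}$, with the norm $T^{-1}\sum_t|x_t|$;
\item $(\Delta_i)_{i\in[N]}$, with the norm $N^{-1}\sum_i|x_i|$.
\end{itemize}
Average counterfactuals such as $(NT)^{-1}\sum_{i,t}m_{it}(d)$ are targets as well. Averaging the loss over dates or units cannot be avoided: a factor that is active at a single date leaves the effect at that date unidentified.

Call $\Phi:\R^{NT}\to\R$ a \emph{valid criterion} if it is convex, even, and
\begin{equation}\label{valid}
\|\theta(h)\|\le\Phi(h^D)\quad\text{for all }h\in\M_{2R}.
\end{equation}
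Its \emph{cost} is $\sup_{z\in\U(\sigma)}\E[\Phi(2z)]$. The estimator is defined as follows.

\bigskip\hrule\medskip
\noindent\textbf{Algorithm 1.} Fix a tolerance $\varepsilon>0$.
\begin{enumerate}
\item Using $D$ but not $y$, choose a valid criterion $\Phi$ whose cost is within $\varepsilon$ of the infimum.
\item Let $\widehat m$ minimize $\Phi(2(y-m^D))$ over $m\in\M_R$.
\item Report $\widehat\theta=\theta(\widehat m)$.
\end{enumerate}
\hrule\bigskip

Validity, convexity and the definition of $\widehat m$ give, for the true $m$,
\begin{equation}\label{pivot}
\|\widehat\theta-\theta(m)\|\le\Phi(\widehat m^D-m^D)\le\tfrac12\Phi(2(\widehat m^D-y))+\tfrac12\Phi(2u)\le\Phi(2u).
\end{equation}
The right-hand side involves neither factors nor loadings, and the risk is at most the cost. By Markov's inequality, the ball around $\widehat\theta$ with radius $\text{cost}/\alpha$ has coverage at least $1-\alpha$ in finite samples, for any $D$.

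The procedure requires $R$, $s$, $\sigma$ and the bounds defining $\M_R$. It requires no model for the doses. Both optimization problems are large, and we do not claim that they can be solved in polynomial time.

\section{Theory}\label{sec.th}
\subsection{Assumptions}
\begin{Assumption}\label{A1}
$m\in\M_R$, for fixed $R\ge1$ and $s\ge2$.
\end{Assumption}
\begin{Assumption}\label{A2}
Conditionally on the doses, loadings and factors, $u\in\U(\sigma)$ for a fixed $\sigma>0$.
\end{Assumption}
Assumption \ref{A2} implies strict exogeneity. It holds for any centered Gaussian array whose covariance matrix has operator norm at most $\sigma^2$. It thus allows heteroscedasticity and weak dependence in both dimensions, as in approximate factor models.

The next assumption is used only to compute rates.
\begin{Assumption}\label{A3} For a constant $C_0\ge1$:
\begin{itemize}
\item[(i)] The cells $(i,t)$ can be listed in a nonrandom order such that, given the earlier doses, the law of $d_{it}$ has a continuously differentiable density $p_{it}$ on $[0,1]$, with $1/C_0\le p_{it}\le C_0$ and $|p_{it}'|\le C_0$.
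\item[(ii)] $w$ is continuously differentiable, not identically zero, and compactly supported in $(0,1)$.
\item[(iii)] $N\le T^{C_0}$ and $T\le N^{C_0}$.
\end{itemize}
\end{Assumption}
Doses may fall outside $[0,1]$. It is enough that (i) hold after conditioning on latent variables. An example is $d_{it}=\mu_{it}+\epsilon_{it}$, where the $\epsilon_{it}$ are independent standard normal shocks and $\mu_{it}$ is any uniformly bounded function of the loadings, factors and past doses. The array $(\mu_{it})$ need not have low rank. Condition (ii) is the usual trimming for average derivatives.

The minimax risk of a target is
$$\Risk(D)=\inf_{\widehat\theta}\ \sup_{m\in\M_R,\ u\in\U(\sigma)}\E\big[\|\widehat\theta-\theta(m)\|\,\big|\,D\big].$$
For the three main targets we write $\Risk^{\rm all}$, $\Risk^{\rm time}$ and $\Risk^{\rm unit}$. The supremum is taken with $D$ fixed. Our lower bounds therefore concern procedures that must work however the fixed effects relate to the realized doses. They do not apply to a design-based analysis of a randomized experiment.

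\subsection{A bound for every array of doses}
With $D$ fixed, define
\begin{equation}\label{omega}
\omega_R(D)=\sup\big\{\E\|\theta(h)\|:\ h\text{ is a random element of }\M_R\text{ and }h^D\in\U(\sigma)\big\}.
\end{equation}
\begin{Theorem}\label{th.design}
Under Assumptions \ref{A1} and \ref{A2}, for all $N,T$, every $D\in\R^{N\times T}$ and every target,
$$\tfrac12\,\omega_R(D)\le\Risk(D)\le2\,\omega_{2R}(D).$$
The criterion in Algorithm 1 has cost at most $2\omega_{2R}(D)+\varepsilon$.
\end{Theorem}
Restricting \eqref{omega} to a fixed signal multiplied by a random sign gives the classical modulus $\sup\{\|\theta(h)\|:h\in\M_R,\ \|h^D\|_2\le\sigma\}$. A random signal can be much larger than this and still pass for noise, by spreading over many directions. The theorem says that such signals are the only obstacle to estimation, up to the doubling of $R$.

\subsection{Minimax rates}
\begin{Theorem}\label{th.rate}
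Let Assumptions \ref{A1}--\ref{A3} hold and define $\rho$ by \eqref{rho}. With probability tending to one as $N,T\to\infty$, the doses are such that
\begin{itemize}
\item[(i)] $c\,\ell^{-1/2}\rho\le\Risk^{\rm all}(D)\le C\,\ell^4\rho$;
\item[(ii)] $c\,(N^{-1/2}+\ell^{-1/2}\rho)\le\Risk^{\rm time}(D)\le C\,(N^{-1/2}+\ell^4\rho)$;
\item[(iii)] $c\,(T^{-1/2}+\ell^{-1/2}\rho)\le\Risk^{\rm unit}(D)\le C\,(T^{-1/2}+\ell^4\rho)$.
\end{itemize}
Algorithm 1 with $\varepsilon=1/(NT)$ attains the upper bounds. The lower bounds already hold for $R=1$.
\end{Theorem}

To see where the exponents come from, cut $[0,1]$ into $K$ bins. Each factor value enters $N$ observations, and the loading of one unit on one bin enters about $T/K$. A random one-factor signal passes for noise when its amplitude is of order $\max(N,T/K)^{-1/2}$. Its factor and loadings can be given correlations of order $\min(N,T/K)^{-1/2}$. We choose them so that the mean response curve of each cell crosses zero, upwards, exactly at the realized dose. The mean of the data is unchanged, while the mean slope is of order
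$$K\max(N,T/K)^{-1/2}\min(N,T/K)^{-1/2}=K^{3/2}/\sqrt{NT}.$$
Smoothness limits the amplitude to $K^{-s}$. This allows $K$ to be as large as the maximum of
$$K_1=N^{1/(2s)}\qquad\text{and}\qquad K_2=T^{1/(2s+1)}.$$

The upper bound uses the fact that \eqref{model} is linear in the loadings given the factors, and conversely. Replacing a hidden signal by its conditional mean given either side preserves its rank, its smoothness and its expected effect. After discretization, its squared norm shrinks to about the number of parameters conditioned on. We therefore pay for $\min(T,NK)$ parameters instead of $T+NK$.

Dependent errors are not the source of the slow rate, at least when $T\le N$.
\begin{Theorem}\label{th.gauss}
Let $s\ge2$, let Assumption \ref{A3} (ii)--(iii) hold, and let $T\le N$. Suppose that the doses are i.i.d.\ uniform on $[0,1]$ and that, given the doses, the errors are i.i.d.\ $\mathcal N(0,\sigma^2)$ with $\sigma$ known. For $T$ large enough, every estimator satisfies
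$$\E\Big[\sup_{m\in\M_1}\E\big[|\widehat\Delta-\Delta|\,\big|\,D\big]\Big]\ge c\,\ell^{-1/2}\rho .$$
\end{Theorem}

\subsection{Parametric rates for the heterogeneous effects}
\begin{Corollary}\label{cor}
Let Assumptions \ref{A1}--\ref{A3} hold with $C_0$ known. Fix $\kappa>0$ and let $N,T\to\infty$.
\begin{itemize}
\item[(i)] Let $\kappa_*=\min(2,2s/3)$. If $N\le T^\kappa$ and $\kappa<\kappa_*$, there are weights $|\widehat a_{it}|\le C$, computed from $D$, and estimators $\widehat\Delta_t$ such that
$$\sqrt N(\widehat\Delta_t-\Delta_t)=\frac1{\sqrt N}\sum_{i=1}^N\widehat a_{it}u_{it}+r_t,\qquad \sup_{m,u}\frac1T\sum_{t=1}^T\E\big[|r_t|\,\big|\,D\big]=o_P(1).$$
If $N\ge T^\kappa$ and $\kappa>\kappa_*$, then $\sqrt N\,\Risk^{\rm time}(D)\to\infty$ in probability.
\item[(ii)] The same statements hold for the unit-specific effects, with the roles of $(N,i)$ and $(T,t)$ exchanged and $\kappa_*=\min(2,(2s+1)/3)$.
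\end{itemize}
\end{Corollary}
Given $D$, the leading term is centered and sub-Gaussian with a known parameter. It is exactly normal when the errors are Gaussian. The remainder is negligible at all but a vanishing fraction of dates or units.

\section{Extensions}\label{sec.ext}
\noindent\textbf{Known factors.}
An ideal auxiliary panel would reveal the factors exactly. The next result shows what this is worth in a square panel.
\begin{Proposition}\label{pr.known}
Let Assumptions \ref{A1}--\ref{A3} hold with $s\ge3$ and $1/C_0\le N/T\le C_0$. If the factors are nonrandom and known, then with probability tending to one the minimax risk for $\Delta$ is at most $C\ell^4/\sqrt{NT}$.
\end{Proposition}
Up to logarithms this is the rate of a regression with a single unknown slope. With unknown factors, the rate in Theorem \ref{th.rate} is larger by a factor $T^{3/(4s)}$.\\

\noindent\textbf{Persistent treatments.}
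Policy rates and skill intensities, the two examples in \cite{beyhum}, move slowly, so Assumption \ref{A3} (i) may be a poor description of them. Theorem \ref{th.design} still applies, and it separates smooth trends from stochastic ones. Let $\bar w=(NT)^{-1}\sum_{i,t}w(d_{it})$.
\begin{Proposition}\label{pr.pers}
Let Assumptions \ref{A1}, \ref{A2} and \ref{A3} (ii)--(iii) hold.
\begin{itemize}
\item[(i)] Suppose that $\nu_i(d_{it})=t/T$ for functions with $\|\nu_i\|_{C^s}\le C_0$ and $\nu_i'(d_{it})\ge1/C_0$. Then $\Risk^{\rm all}(D)\ge\bar w/(2C_0^2)$.
\item[(ii)] Suppose that $d_{it}=\mu_{it}+W_i(t/T)$, where $(\mu_{it})$ is any nonrandom array and the $W_i$ are independent standard Brownian motions. Then
$$\Risk^{\rm all}(D)\le\Risk^{\rm time}(D)=O_P\big((\ell/N)^{1/5}+T^{-1/2}\big).$$
\end{itemize}
\end{Proposition}
In (i), each unit follows its own smooth increasing path, and the effect is unidentified even if $D$ has full rank. In (ii), one-period innovations vanish as $T$ grows, yet the outcome panel suffices for consistency. We do not claim that the rate in (ii) is sharp.

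\section{Conclusion}\label{sec.ccl}
Under smooth overlap and sub-Gaussian errors, we have found, up to logarithms, how much an outcome panel reveals about trimmed average marginal effects in a factor model with H\"older loadings. Heterogeneous effects have parametric rates on average over a wide range of panel shapes, at any factor strength. The overall effect suffers a polynomial loss relative to $(NT)^{-1/2}$. Three questions remain: whether the rate can be attained in polynomial time, what the sharp rate is for random-walk treatments, and how much it improves when the loadings and factors are fixed before the doses are drawn and the risk is averaged over the doses.

\appendix
\section*{Appendix}
\section{Preliminaries}
We use the following standard results.
\begin{itemize}
\item[(P1)] \citep[Corollary 1.3]{tropp} Let $X_k$ be $n_1\times n_2$ martingale differences with $\|X_k\|_\op\le U$. Suppose that $\sum_k\E_{k-1}[X_kX_k^\top]$ and $\sum_k\E_{k-1}[X_k^\top X_k]$ have operator norm at most $v$. Then $\P(\|\sum_kX_k\|_\op\ge x)\le(n_1+n_2)\exp\{-x^2/(2v+2Ux/3)\}$.
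\item[(P2)] \citep[Theorem 2.7.1]{vw} For $\epsilon\le1$, the unit ball of $C^s$ has an $\epsilon$-net, in the supremum norm on a fixed bounded interval, of log-cardinality at most $C\epsilon^{-1/s}$.
\item[(P3)] \citep[Theorem 5.5]{blm} A centered $\sigma$-Lipschitz function of a standard Gaussian vector, with values in $\R^{NT}$, belongs to $\U(\sigma)$.
\item[(P4)] (Jackson and Bernstein.) A periodic $g$ is uniformly within $Cj^{-s}\|g\|_{C^s}$ of a trigonometric polynomial of degree $j$. A trigonometric polynomial $P$ of degree $j\ge1$ has $\|P\|_{C^s}\le Cj^s\|P\|_\infty$, and $\|P\|_\infty$ is at most twice the maximum of $|P|$ on a regular grid of $Cj$ points.
\end{itemize}
A polynomial $P$ of degree less than $s$ on an interval $I$ of length $1/J$ satisfies $\sup_IP^2\le CJ\int_IP^2$. With Taylor's formula this gives, for every integer $J\ge1$,
\begin{equation}\label{interp}
\sup_{[0,1]}g^2\le CJ\int_0^1g^2+CJ^{-2s}\|g\|_{C^s}^2 .
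\end{equation}

\begin{Lemma}\label{lm.cond}
If $z\in\U(\sigma)$ and $G$ is a random variable with at most $e^H$ values, $H\ge1$, then $\E\|\E[z|G]\|_2^2\le CH$.
\end{Lemma}
\begin{proof}
Let $v_g$ be a unit vector in the direction of $\E[z|G=g]$. Then $\|\E[z|G]\|_2^2=\E[v_G^\top z|G]^2\le\E[\max_g(v_g^\top z)^2|G]$. The largest square of $e^H$ sub-Gaussian variables has mean at most $C\sigma^2H$.
\end{proof}

\section{Proof of Theorem \ref{th.design}}
\subsection*{Lower bound}
Let $h$ be as in \eqref{omega}. The data $y=h^D$ arise both from $(m,u)=(0,h^D)$ and from $(m,u)=(h,0)$. For any estimator,
$$\E\|\theta(h)\|\le\E\|\widehat\theta(h^D)\|+\E\|\widehat\theta(h^D)-\theta(h)\|,$$
and each term is at most its maximal risk.

\subsection*{Upper bound}
By the Arzel\`a--Ascoli theorem, the set of loadings and factors is compact under locally uniform convergence of functions and first derivatives. The map $h\mapsto(h^D,\theta(h))$ is continuous for this topology. In particular, $\widehat m$ exists. For $A>0$ put
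$$V(A)=\sup\E\big[\|\theta(h)\|-A\|z-h^D\|_2\big],$$
over random pairs with $h\in\M_{2R}$ and $z\in\U(2\sigma)$. The function $V$ is nonnegative and nonincreasing. Since $\theta(h)$ is bounded, near-maximizers satisfy $\E\|z-h^D\|_2\to0$ as $A\to\infty$. Their laws are tight. By Fatou's lemma, any limit law has $z=h^D$ and $z\in\U(2\sigma)$, so $h/2$ is feasible for $\omega_{2R}$. Hence $\lim_{A\to\infty}V(A)\le2\omega_{2R}$.

Fix $\eta>0$ and $A$ with $V(A)\le2\omega_{2R}+\eta$. Choose $h_1,\dots,h_n\in\M_{2R}$ such that every $h\in\M_{2R}$ satisfies $\|\theta(h-h_j)\|+A\|h^D-h_j^D\|_2\le\eta$ for some $j$. For vectors $a=(a_1,\dots,a_n)$ with $\|a_j\|_2\le A$, the function
$$\Phi_a(x)=\eta+\max_j\big\{\|\theta(h_j)\|+a_j^\top(x-h_j^D)\big\}$$
is convex and satisfies \eqref{valid}. Moreover,
$$\sup_{v\in\U(2\sigma)}\E[\Phi_a(v)]=\eta+\sup_{(v,J)}\E\big[\|\theta(h_J)\|+a_J^\top(v-h_J^D)\big],$$
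where the last supremum is over joint laws of $v\in\U(2\sigma)$ and an index $J\in[n]$.

These laws form a convex set. The expectation is affine in the law, through finitely many moments, and affine in $a$, which ranges over a compact convex set. The minimax theorem \citep{sion} therefore allows us to exchange $\min_a$ and $\sup_{(v,J)}$. For a given law, the minimum over $a$ is
$$\E\|\theta(h_J)\|-A\,\E\big\|\E[v|J]-h_J^D\big\|_2\le V(A),$$
because $\E[v|J]\in\U(2\sigma)$ by Jensen's inequality. So some $a$ has $\sup_v\E[\Phi_a(v)]\le2\omega_{2R}+2\eta$.

Both $\M_{2R}$ and $\U(2\sigma)$ are symmetric. Thus $\Phi(x)=\{\Phi_a(x)+\Phi_a(-x)\}/2$ is a valid criterion with cost at most $2\omega_{2R}+2\eta$. Let $\eta\to0$ and use \eqref{pivot}. \qed

\section{Lemmas on the imbalance}
Assumption \ref{A3} holds in this section, and $r=2R$. Define
$$a_{it}=-\frac{(wp_{it})'(d_{it})}{p_{it}(d_{it})}\,1\{d_{it}\in[0,1]\},\qquad \B(h)=\frac1{NT}\sum_{i,t}\big\{w(d_{it})h_{it}'(d_{it})-a_{it}h_{it}(d_{it})\big\}.$$
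We have $|a_{it}|\le C$. For nonrandom $h$, each summand has conditional mean $\int_0^1(wp_{it}h_{it})'=0$ given the earlier doses. These weights serve only to bound $\omega_{2R}$ and are not used by the estimator.

We view arrays as functions on $[N]\times[T]\times[0,1]$, with supremum norm $\|h\|_\infty$, and write
$$\|h\|_{L^2}^2=\sum_{i,t}\int_0^1h_{it}^2,\qquad \|h\|_D^2=\sum_{i,t}h_{it}(d_{it})^2\,1\{d_{it}\in[0,1]\},\qquad b_J=J\sqrt{NJ+T}.$$

\begin{Lemma}\label{lm.spec}
With probability at least $1-1/(NT)$, every $h\in\M_{2r}$ that vanishes outside $n$ cells $(i,t)$ satisfies, for all $J\in[1,NT]$,
$$NT|\B(h)|\le C\ell\,b_J\big(\|h\|_{L^2}+\sqrt n\,J^{-s}\big).$$
\end{Lemma}
\begin{proof}
Let $(e_k)$ be the real trigonometric basis of $L^2[0,1]$. For $j=1,2,4,\dots$, let $B_j$ have entries $w(d_{it})e_k'(d_{it})-a_{it}e_k(d_{it})$. Its columns are indexed by $t$, and its rows by the pairs $(i,k)$ with $e_k$ of degree at most $j$.

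Cell $(i,t)$ contributes a martingale difference supported in column $t$ and row block $i$, of norm at most $Cj^{3/2}$. A trigonometric polynomial $g$ of degree $j$ with $\int_0^1g^2=1$ has $\int_0^1g'^2\le Cj^2$. Hence the conditional covariance of the contributed vector has operator norm at most $Cj^2$. The two variations in (P1) are therefore bounded by $CTj^2$ and $CNj^3$. A union bound gives $\|B_j\|_\op\le C\log(NTj)\,b_j$ for all $j$, with the stated probability.

Let $\chi:\R\to[0,1]$ be smooth, supported in $(0,1)$ and equal to one near the support of $w$, so that $\B(h)=\B(\chi h)$. Let $\Theta_j$ collect the Fourier coefficients of the $\chi h_{it}$ with degree in $(j/2,j]$, including degree zero when $j=1$. Arrange it like $B_j$, with zeros in the other rows. It has rank at most $2r$, and by (P4),
$$\|\Theta_j\|_2\le\min\big(\|h\|_{L^2},\,C\sqrt n\,j^{-s}\big).$$
Since $s>3/2$, the Fourier series may be differentiated term by term, so
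$$NT|\B(h)|=\Big|\sum_j\mathrm{tr}(B_j^\top\Theta_j)\Big|\le\sqrt{2r}\sum_j\|B_j\|_\op\|\Theta_j\|_2 .$$
For $j\le J$, use the first bound on $\Theta_j$ and $b_j\le(j/J)b_J$. For $j>J$, use the second and $b_j\le(j/J)^{3/2}b_J$.
\end{proof}

\begin{Lemma}\label{lm.iso}
Fix $q$. There are constants $C_1,C$, which may also depend on $q$, with the following property. Call $g$ \emph{flat} if $\|g\|_{L^2}^2\ge C_1\ell\|g\|_\infty^2$. Let $V_1,\dots,V_n$, $n\le NT$, be nonrandom linear spaces of bounded arrays, of dimension at most $q$ and with disjoint supports. For $x\ge1$, with probability at least $1-e^{-x}$,
$$\|g\|_{L^2}^2\le C(\|g\|_D^2+x)$$
for all sums $g=\sum_jg_j$ of flat elements $g_j\in V_j$ with $\|g\|_\infty\le1$.
\end{Lemma}
\begin{proof}
Put $c_0=1/(2C_0)$. Since $e^{-z}\le1-z/2$ on $[0,1]$, successive conditioning gives
$$\E\exp(-\|g\|_D^2)\le\exp(-c_0\|g\|_{L^2}^2)$$
for nonrandom $g$ bounded by one. Let $\mathcal N_j$ be a $1/(NT)$-net, in supremum norm, of the flat elements of $V_j$ with supremum norm one. It can be taken within that set, with $|\mathcal N_j|\le(3NT)^q$. Let $\mathcal N$ consist of all sums of one element from each $\mathcal N_j\cup\{0\}$, and let $Z(g)=\frac{c_0}2\|g\|_{L^2}^2-\|g\|_D^2$. For $C_1$ large,
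$$\E\sum_{g\in\mathcal N}e^{Z(g)}\le\prod_j\big(1+|\mathcal N_j|e^{-c_0C_1\ell/2}\big)\le e .$$
So $\max_{\mathcal N}Z\le x+1$ with probability at least $1-e^{-x}$.

Given $g$ as in the statement, call $j$ bad if $\|g_j\|_D^2<\frac{c_0}8\|g_j\|_{L^2}^2$. For bad $j$, let $\tilde g_j=g_j/\|g_j\|_\infty$ and let $\hat g_j\in\mathcal N_j$ approximate it. Each of the two squared norms changes by at most $2$. By flatness, for $C_1$ large,
$$Z(\hat g_j)\ge\tfrac{3c_0}8\|\tilde g_j\|_{L^2}^2-3\ge\tfrac{c_0}4\|\tilde g_j\|_{L^2}^2\ge\tfrac{c_0}4\|g_j\|_{L^2}^2 .$$
The function $Z$ is additive over disjoint supports, so the bad indices contribute at most $4(x+1)/c_0$ to $\|g\|_{L^2}^2$. The others contribute at most $8\|g\|_D^2/c_0$.
\end{proof}

The next lemma replaces an incoherence assumption. It adapts the outlier removal of \cite{dv}. Let $\eta=1/(NT)$.
\begin{Lemma}\label{lm.group}
Let $\Sigma_1,\dots,\Sigma_n$, $n\le NT$, be positive semidefinite $r\times r$ matrices of operator norm at most $r$. Then $[n]$ can be split into at most $C\ell$ groups such that, in each group $S$,
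$$\Sigma_j\preceq\frac{C\ell}{|S|}\Big(\eta I_r+\sum_{k\in S}\Sigma_k\Big)\quad\text{for all }j\in S.$$
\end{Lemma}
\begin{proof}
Start with the set $S$ of the $n'$ unassigned indices. As long as some $j\in S$ violates $\Sigma_j\preceq(\beta/n')(\eta I_r+\sum_{k\in S}\Sigma_k)$, remove it from $S$. Each removal multiplies $\det(\eta I_r+\sum_{k\in S}\Sigma_k)$ by at most $e^{-\beta/n'}$. This determinant stays between $\eta^r$ and $(1+rNT)^r$. For $\beta=C\ell$, at most $n'/2$ indices are therefore removed. The survivors form a group, and we repeat with the removed indices.
\end{proof}

\begin{Lemma}\label{lm.mod}
Let $\G$ be a nonrandom family with $\log|\G|\le H$, $H\ge\ell$, consisting of either (a) factor matrices or (b) arrays of loadings that satisfy the bounds defining $\M_r$. Put $n_*=T$ in case (a) and $n_*=N$ in case (b), and fix $K\in[1,NT]$. With probability at least $1-2/(NT)$, every $h\in\M_r$ whose factors (respectively, loadings) belong to $\G$ satisfies
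$$|\B(h)|\le C\ell^3\Big\{\frac{b_K}{NT}\big(\|h\|_D+\sqrt H+\sqrt{NT}K^{-s}\big)+\frac1{\sqrt{NT}}+\frac1{n_*}\Big\}.$$
\end{Lemma}
\begin{proof}
For each element of $\G$, apply Lemma \ref{lm.group} to the dates with $\Sigma_t=f_tf_t^\top$ in case (a), and to the units with $\Sigma_i=\int_0^1\lambda_i\lambda_i^\top$ in case (b). The groups are nonrandom. Let $h_S\in\M_r$ equal $h$ on the group $S$ and zero elsewhere. It occupies $n=NT|S|/n_*$ cells. For a large constant $C_2$, put
$$J=\big\lfloor\min\{K,\,|S|/(C_2\ell^2)\}\big\rfloor .$$
If $J=0$, then $|\B(h_S)|\le C|S|/n_*\le C\ell^2/n_*$. If $J\ge1$, we claim that
\begin{equation}\label{iso}
\|h_S\|_{L^2}\le C\big(\|h\|_D+\sqrt H+\sqrt n\,J^{-s}\big).
\end{equation}
We prove this with Lemma \ref{lm.iso}, taking $x=CH$ to allow a union bound over $\G$ and the groups, and rescaling arrays by a constant.

\emph{Case (a).} Cut $[0,1]$ into $J$ equal bins and replace each loading by its Taylor polynomial on each bin. This turns $h_S$ into $g$ with $\|g-h_S\|_\infty\le CJ^{-s}$. The restriction $g_{ik}$ of $g$ to unit $i$ and bin $k$ lies in a nonrandom space of dimension at most $r\lceil s\rceil$. For $t\in S$ and $d$ in the bin,
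$$g_{ik}(t,d)^2\le\frac{C\ell}{|S|}\Big(\eta+\sum_{t'\in S}g_{ik}(t',d)^2\Big)\le\frac{C\ell}{|S|}\big(\eta+J\|g_{ik}\|_{L^2}^2\big).$$
For $C_2$ large, $g_{ik}$ is therefore flat whenever $\|g_{ik}\|_{L^2}^2\ge\eta$. The other components have total squared norm at most $NJ\eta\le1$. Apply Lemma \ref{lm.iso} to the sum of the flat components and use $\|g\|_D\le\|h\|_D+C\sqrt nJ^{-s}$. This gives \eqref{iso}.

\emph{Case (b).} The restriction $g_t$ of $h_S$ to date $t$ lies in a nonrandom space of dimension at most $r$. By \eqref{interp} and the choice of groups,
$$\|g_t\|_\infty^2\le CJ\max_{i\in S}f_t^\top\Sigma_if_t+CJ^{-2s}\le\frac{C\ell J}{|S|}\big(\eta+\|g_t\|_{L^2}^2\big)+CJ^{-2s}.$$
So $g_t$ is flat whenever $\|g_t\|_{L^2}^2\ge\eta+|S|J^{-2s}$. The other dates have total squared norm at most $1+nJ^{-2s}$, and \eqref{iso} follows again.

Lemma \ref{lm.spec} and \eqref{iso} now give
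$$NT|\B(h_S)|\le C\ell\,b_K\big(\|h\|_D+\sqrt H\big)+C\ell\,b_J\sqrt n\,J^{-s}.$$
If $J=\lfloor K\rfloor$, then $b_J\sqrt nJ^{-s}\le Cb_K\sqrt{NT}K^{-s}$. Otherwise $|S|\le C\ell^2J$ and, since $s\ge2$,
$$\frac{b_J\sqrt n\,J^{-s}}{NT}\le C\ell\,J^{3/2-s}\sqrt{\frac{NJ+T}{NTn_*}}\le C\ell\sqrt{\frac{N+T}{NTn_*}}\le C\ell\Big(\frac1{\sqrt{NT}}+\frac1{n_*}\Big).$$
Summing over the at most $C\ell$ groups completes the proof.
\end{proof}

For signs $\xi\in\{-1,1\}^T$ we write $\xi h=(\xi_th_{it})$, and for $\xi\in\{-1,1\}^N$ we write $\xi h=(\xi_ih_{it})$.
\begin{Lemma}\label{lm.key}
With probability tending to one, $D$ is such that every random $h\in\M_r$ with $h^D\in\U(\sigma)$ satisfies
\begin{align}
\E\max_{\xi\in\{-1,1\}^T}\B(\xi h)&\le C\ell^4\Big(\frac1T+\frac{K_1^{3/2}}{\sqrt{NT}}+\frac{K_1}N\Big)&&\text{(date signs)},\label{keyT}\\
\E\max_{\xi\in\{-1,1\}^N}\B(\xi h)&\le C\ell^4\Big(\frac1N+\frac{K_2^{3/2}}{\sqrt{NT}}+\frac{K_2^2}T\Big)&&\text{(unit signs)}.\label{keyN}
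\end{align}
The expectations are over $h$, with $D$ fixed.
\end{Lemma}
\begin{proof}
In each case let $\xi$ be a maximizing sign vector.

For \eqref{keyT}, let $\G$ be the factor matrices whose entries are multiples of $(NT)^{-2}$ in $[-1,1]$. Round the factors of $h$ to $G\in\G$ and call the resulting array $\tilde h$. Then $|\B(\xi h-\xi\tilde h)|\le C(NT)^{-2}$ and $\|h^D-\tilde h^D\|_2\le C$. The pair $(G,\xi)$ takes at most $e^H$ values, with $H=CT\ell$.

Let $\bar h=\E[\tilde h|G,\xi]$. Its factors are $G$, and its loadings lie in the H\"older ball by convexity. Hence $\xi\bar h\in\M_r$ has its factors in $\G$. By linearity, $\E\B(\xi\tilde h)=\E\B(\xi\bar h)$. By Lemma \ref{lm.cond},
\begin{equation}\label{shrink}
\E\|\bar h^D\|_2^2\le CT\ell .
\end{equation}
Apply Lemma \ref{lm.mod} (a) to $\xi\bar h$ with $K=K_1$, for which $\sqrt{NT}K_1^{-s}=\sqrt T$. The bound follows from $b_{K_1}\sqrt T/(NT)\le K_1^{3/2}/\sqrt{NT}+K_1/N$.

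For \eqref{keyN}, round each loading function to a symmetric $K_2^{-s}$-net of the H\"older ball, in the supremum norm on $[0,1]$. Let $G$ be the rounded loadings and $\tilde h$ the resulting array. By (P2), $(G,\xi)$ takes at most $e^H$ values, with $H=CNK_2$. Since $\sqrt{NT}K_2^{-s}=\sqrt{NK_2}$, both $\|h-\tilde h\|_D$ and $\|h-\tilde h\|_{L^2}$ are at most $C\sqrt{NK_2}$. Lemma \ref{lm.spec} gives
$$|\B(\xi h-\xi\tilde h)|\le C\ell\,b_{K_2}\sqrt{NK_2}/(NT).$$
The array $\bar h=\E[\tilde h|G,\xi]$ has loadings $G$ and factors bounded by one, and $\E\|\bar h\|_D\le C\sqrt{NK_2}$ by Lemma \ref{lm.cond}. Apply Lemma \ref{lm.mod} (b) to $\xi\bar h$ with $K=K_2$, and use $b_{K_2}\sqrt{NK_2}/(NT)\le K_2^2/T+K_2^{3/2}/\sqrt{NT}$.
\end{proof}

\section{Proof of Theorem \ref{th.rate}}
\subsection*{Upper bounds}
By Theorem \ref{th.design}, it suffices to bound $\E\|\theta(h)\|$ for random $h\in\M_{2R}$ with $h^D\in\U(\sigma)$. Since $\E|a^\top h^D|\le\sigma\|a\|_2$,
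\begin{equation}\label{split}
\E|\Delta(h)|\le C/\sqrt{NT}+\E|\B(h)|,
\end{equation}
and both \eqref{keyT} and \eqref{keyN} bound the last term. If $K_2\le K_1$, then $T\le NK_1$, so $K_1/N\le K_1^{3/2}/\sqrt{NT}$ and we use \eqref{keyT}. Otherwise $NK_2\le T$, so $K_2^2/T\le K_2^{3/2}/\sqrt{NT}$ and we use \eqref{keyN}. This proves (i).

For (ii),
$$\frac1T\sum_t|\Delta_t(h)|\le\frac1T\sum_t\Big|\frac1N\sum_ia_{it}h_{it}(d_{it})\Big|+\max_{\xi\in\{-1,1\}^T}\B(\xi h).$$
The first term has mean at most $CN^{-1/2}$. For the second, use \eqref{keyT} and $\ell^4K_1/N\le CN^{-1/2}$. Part (iii) follows in the same way from \eqref{keyN} and $\ell^4K_2^2/T\le CT^{-1/2}$.

\subsection*{Lower bounds}
Averaging estimators shows that $\Risk^{\rm time}$ and $\Risk^{\rm unit}$ are at least $\Risk^{\rm all}$. By Azuma's inequality, with probability tending to one the averages of $w(d_{it})$ over all cells, over date $1$ and over unit $1$ all exceed some $c>0$.

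\medskip\noindent\emph{Step 1: the elementary terms.}
If $m^D=\tilde m^D$, the minimax risk for $\Delta$ is at least $|\Delta(m-\tilde m)|/2$ under any error law. For the term $1/T$, take $m_{i1}(d)=c\sin(d-d_{i1})$, zero at other dates, and $\tilde m=0$. For $1/N$, take $m_{1t}(d)=c\sin(d)\cos(d_{1t})$ and $\tilde m_{1t}(d)=c\cos(d)\sin(d_{1t})$, zero for other units. All these arrays lie in $\M_1$.

For the term $N^{-1/2}$ in (ii), let $h_{it}(d)=cN^{-1/2}\xi_t\sin d$ with independent uniform signs $\xi_t$. Then $h^D\in\U(\sigma)$ for small $c$, and $\cos d\ge1/2$ on $[0,1]$, so Theorem \ref{th.design} applies. For $T^{-1/2}$ in (iii), use $cT^{-1/2}\xi_i\sin d$.

It remains to show that $\Risk^{\rm all}\ge cK^{3/2}/\sqrt{NT\ell}$ for $K=\lceil\max(K_1,K_2)\rceil$. If $K>T/\ell$, then for large $T$ we have $K\le2K_1$ and
$$K^{3/2}/\sqrt{NT}\le CK^{3/2-s}/\sqrt T\le C\sqrt\ell/T,$$
so the bound $c/T$ suffices. Assume from now on that $n=T/K\ge\ell$.

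\medskip\noindent\emph{Step 2: a matrix built from the doses.}
Let $\chi_0\not\equiv0$ be smooth and compactly supported in $(0,1)$, with $\chi_0(x+1/2)=\chi_0(x)$ for $x\in[0,1/2]$. Put
$$\psi(x)=\chi_0(x)(\cos2\pi x,\ \sin2\pi x)^\top,\qquad \psi^\perp=(-\psi_2,\psi_1)^\top .$$
Then
\begin{equation}\label{psi}
\int\psi^\perp=0,\qquad(\psi^\perp)^\top\psi=0,\qquad(\psi^\perp)^\top\psi'=2\pi\chi_0^2 .
\end{equation}
Let $A$ have rows indexed by $(i,k,j)\in[N]\times\{0,\dots,K-1\}\times[2]$, columns indexed by $t$, and entries $\psi_j^\perp(Kd_{it}-k)/p_{it}(d_{it})$. The entry is zero when $d_{it}\notin[0,1]$. The contributions of the cells are bounded martingale differences, and the variations in (P1) are at most $Cn$ and $CN$. By (P1), Chernoff's bound and Azuma's inequality, the following hold with probability tending to one:
\begin{itemize}
\item $\|A\|_\op\le C\sqrt{(N+n)\ell}$;
\item each unit visits each bin $[k/K,(k+1)/K)$ at most $Cn$ times;
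\item $\tilde w=(NT)^{-1}\sum_{i,t,k}w(d_{it})\chi_0(Kd_{it}-k)^2/p_{it}(d_{it})\ge c$.
\end{itemize}
For the last claim, the conditional mean of each cell's term tends to $\int w\int\chi_0^2>0$ as $K\to\infty$.

Let $\delta=c_1/\sqrt{\min(N,n)}$ and define $\Gamma=\operatorname{arsinh}(\delta A)$ entrywise. Rows of $A$ have at most $Cn$ nonzero entries and columns at most $2N$. Hence $\|\Gamma-\delta A\|_\op\le C\delta^3\sqrt{Nn}$, and
\begin{equation}\label{Gamma}
\|\Gamma\|_\op\le C\delta\sqrt{(N+n)\ell}.
\end{equation}

\noindent\emph{Step 3: the hidden signal.}
We construct centered jointly Gaussian vectors $\zeta=(\zeta_{ikj})$ and $g=(g_t)$ whose coordinates have variance one and which satisfy $\E[\zeta g^\top]=\Gamma$. If $n\le N$, the rows of $\Gamma$ have norm at most one for small $c_1$. Take $g$ standard normal and let $\zeta$ be $\Gamma g$ plus independent normal coordinates that complete the variances. If $n>N$, the columns have norm at most one. Take $\zeta$ standard normal and build $g$ from $\Gamma^\top\zeta$ in the same way.

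With $\epsilon=c_2/\sqrt{(N+n)\ell}$, define $h_{it}(d)=\lambda_i(d)f_t$ by
$$f_t=\sin g_t,\qquad \lambda_i(d)=\epsilon\sum_{k,j}\sin(\zeta_{ikj})\,\psi_j(Kd-k).$$
Since $K^{2s}\le C(N+n)$, we have $h\in\M_1$ for small $c_2$. Jointly normal standard variables $X,Y$ with correlation $\gamma$ satisfy $\E[\sin X\sin Y]=e^{-1}\sinh\gamma$. Therefore
$$\E[h_{it}(d)]=\frac{\epsilon\delta}{e\,p_{it}(d_{it})}\sum_k\psi^\perp(Kd_{it}-k)^\top\psi(Kd-k).$$
By \eqref{psi}, $\E[h^D]=0$ and
$$\E[\Delta(h)]=2\pi e^{-1}\epsilon\delta K\tilde w\ge\frac{cK}{\sqrt{Nn\ell}}=\frac{cK^{3/2}}{\sqrt{NT\ell}}.$$

Finally, $h^D$ is $C\epsilon\sqrt N$-Lipschitz in $g$ and $C\epsilon\sqrt n$-Lipschitz in $\zeta$. By \eqref{Gamma}, its Lipschitz constant in the underlying standard normal vector is at most
$$C\epsilon\big(\sqrt N+\sqrt n+\sqrt{\min(N,n)}\,\|\Gamma\|_\op\big)\le Cc_2 .$$
For small $c_2$, (P3) gives $h^D\in\U(\sigma)$, and Theorem \ref{th.design} concludes. \qed

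\section{Proof of Theorem \ref{th.gauss}}
Here $K_2\le K_1$. As in Step 1 above, the terms $1/N\le1/T$ are covered by a two-point argument, and we may assume that $K=\lceil K_1\rceil\le T/\ell$. Let
$$\varphi(x)=\sum_{k=1}^K\sin(2\pi kx),\qquad \gamma^2=\frac{c_1}{KNT\ell}.$$
Draw independent uniform signs $f_t$ and put $h_{it}(d)=\lambda_i(d)f_t$, where $\lambda_i(d)=\gamma\sum_{a=1}^Tf_a\varphi(d-d_{ia})$.

We have $\int_0^1\varphi=0$, $\int_0^1\varphi^2=K/2$ and $|\varphi|\le K$. Bernstein's inequality for independent sums, applied on the grid in (P4), gives
$$\max_i\|\lambda_i\|_\infty\le C\gamma\sqrt{KT\ell}=C\sqrt{c_1/N}$$
with probability tending to one. By (P4), $h\in\M_1$ on this event when $c_1$ is small. In $\Delta(h)$, the terms with $a=t$ add up to $\gamma\pi K(K+1)\bar w$. The remaining terms have second moment at most $C\gamma^2K^3/N$. Thus the event $\mathcal E$ on which the last display holds and $\Delta(h)\ge c\gamma K^2$ has probability tending to one.

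Let $\P_0$ be the law of $(D,y)$ when $m=0$. Let $\P_1$ be its sub-probability law when $m=h$, restricted to $\mathcal E$. With $\tilde f$ an independent copy of $f$ and $\tilde\lambda,\tilde{\mathcal E}$ defined from $(D,\tilde f)$,
$$\E_0\Big[\Big(\frac{d\P_1}{d\P_0}\Big)^2\Big]=\E\Big[1_{\mathcal E\cap\tilde{\mathcal E}}\prod_ie^{Y_i}\Big],\qquad Y_i=\sigma^{-2}\sum_tq_t\lambda_i(d_{it})\tilde\lambda_i(d_{it}),$$
where $q_t=f_t\tilde f_t$. On $\mathcal E\cap\tilde{\mathcal E}$, $|Y_i|\le Cc_1T/N\le1$, so $e^{Y_i}\le1+Y_i+Y_i^2$. The last expression is always positive, and the $Y_i$ are independent given $(f,\tilde f)$.

Fix $i$ and the signs. Let $Q=\sum_tq_t$, $\varphi_{ta}=\varphi(d_{it}-d_{ia})$ and $\bar\varphi_{ab}=\frac12\sum_{k\le K}\cos(2\pi k(d_{ia}-d_{ib}))$. Since $\varphi(0)=0$,
\begin{align*}
\frac{\sigma^2}{\gamma^2}Y_i={}&\frac K2(Q^2-T)+\sum_{a\ne t}q_aq_t\Big(\varphi_{ta}^2-\frac K2\Big)+\sum_{a\ne b}f_a\tilde f_b(Q-q_a-q_b)\bar\varphi_{ab}\\
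&+\sum_{a,b,t\text{ distinct}}q_tf_a\tilde f_b(\varphi_{ta}\varphi_{tb}-\bar\varphi_{ab}).
\end{align*}
Each summand in the three sums has mean zero when any one of its doses is integrated out. Summands with different index sets are therefore orthogonal. The three sums have second moments at most $CT^2K^3$, $CT^2K(Q^2+1)$ and $CT^3K^2$. Using $K\le T\le N$ and $Q^2\le T^2$, we obtain
$$N\,\E[Y_i+Y_i^2\,|\,f,\tilde f]\le CN\gamma^2KQ^2+CN\gamma^4K^2T^2(Q^2+T)\le Cc_1(1+Q^2/T).$$
Since $Q$ is a sum of $T$ independent signs, for small $c_1$ we get $\E_0[(d\P_1/d\P_0)^2]\le\E\exp\{Cc_1(1+Q^2/T)\}\le C_3$ for a constant $C_3$.

Let $\mathcal A=\{\widehat\Delta\ge c\gamma K^2/2\}$. By the Cauchy--Schwarz inequality, $\P_1(\mathcal A)^2\le C_3\P_0(\mathcal A)$. So either $\P_0(\mathcal A)\ge1/(4C_3)$ or $\P_1(\mathcal A^c)\ge1/2-o(1)$. In both cases the left-hand side of the theorem is at least a constant times $\gamma K^2$, which is of order $K^{3/2}/\sqrt{NT\ell}$. \qed

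\section{Proofs of the remaining results}
\subsection*{Proof of Corollary \ref{cor}}
For an array of weights $v$, consider the target with coordinates
$$\theta_t^v(m)=\Delta_t(m)-\frac1N\sum_iv_{it}m_{it}(d_{it})$$
and norm $T^{-1}\sum_t|x_t|$. The weights $a_{it}$ are bounded by a known constant. Among arrays obeying that bound, choose $\widehat a$ to minimize $\omega_{2R}$ for this target, to within $1/(NT)$. The minimum is at most the right-hand side of \eqref{keyT}, which is $o(N^{-1/2})$ when $N\le T^\kappa$ and $\kappa<\kappa_*$.

Run Algorithm 1 for $\theta^{\widehat a}$ with $\varepsilon=1/(NT)$ and set $\widehat\Delta_t=\theta_t^{\widehat a}(\widehat m)+N^{-1}\sum_i\widehat a_{it}y_{it}$. The expansion holds with $r_t=\sqrt N\,\theta_t^{\widehat a}(\widehat m-m)$, and Theorem \ref{th.design} bounds the remainder. If $N\ge T^\kappa$ and $\kappa>\kappa_*$, then $\sqrt N\rho\ge\sqrt N/T+N^{3/(4s)}/\sqrt T$ grows polynomially, and Theorem \ref{th.rate} (ii) applies. Part (ii) follows in the same way from \eqref{keyN} and Theorem \ref{th.rate} (iii). \qed

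\subsection*{Proof of Proposition \ref{pr.known}}
Let $F$ be the known factor matrix. The proof of the upper bound in Theorem \ref{th.design} applies unchanged to this smaller model, with $\M_{2R}$ replaced by its elements with factor matrix $(F,F)$. For a hidden signal $h$ of this form, let $\xi$ be the sign of $\B(h)$ and $\bar h=\E[h|\xi]$. Then $\E|\B(h)|=\E|\B(\bar h)|$, and $\E\|\bar h\|_D\le C$ by Lemma \ref{lm.cond}.

Apply Lemma \ref{lm.mod} (a) with $\G=\{(F,F)\}$, $H=\ell$ and $K=(NT)^{1/(2s)}$. Here $\sqrt{NT}K^{-s}=1$. Since $s\ge3$ and $N/T$ is bounded above and below, $b_K\le C\sqrt{NT}$. Now use \eqref{split}. \qed

\subsection*{Proof of Proposition \ref{pr.pers}}
For (i), the arrays $m_{it}(d)=\nu_i(d)/C_0$ and $\tilde m_{it}(d)=t/(C_0T)$ belong to $\M_1$ and agree at the realized doses. Their AMEs differ by at least $\bar w/C_0^2$.

For (ii), let $r=2R$, fix $k\in[T]$ and put $\tau=\sqrt{k/T}$. For $t>k$, let $z_{it}=\mu_{it}+W_i((t-k)/T)$. Within a residue class of dates modulo $k$, the differences $d_{it}-z_{it}$ are independent $\mathcal N(0,\tau^2)$ variables, and $z_{it}$ is determined by the paths up to the preceding date of the class. Each class has at most $\tau^{-2}$ dates $t>k$.

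For nonrandom $g\in\M_r$, call a cell \emph{steep} if $z_{it}\in[-1,2]$ and $|g_{it}'(z_{it})|\ge(r+1)\tau$. As $g_{it}'$ is $r$-Lipschitz, in a steep cell it has constant sign and absolute value at least $\tau$ on $[z_{it}-\tau,z_{it}+\tau]$. The set where $|g_{it}|<\tau^2/2$ covers at most half of that interval. Hence the indicator
$$I_{it}=1\{d_{it}\in[-2,3],\ |g_{it}(d_{it})|\ge\tau^2/2\}$$
has conditional mean at least $c$ in steep cells. By successive conditioning within a class, $\E\exp(c\,\#\{\text{steep cells}\}-\sum I_{it})\le1$.

By (P2), the restriction of $\M_r$ to a class has a $\tau^2/4$-net, in supremum norm on $[-2,3]$, of log-cardinality at most $x=C(N/\tau+\ell/\tau^2)$. A union bound shows that, with probability tending to one, $\#\{\text{steep cells}\}\le C(\sum I_{it}+x)$ for every class and every element of its net.

Let $g$ approximate $h\in\M_r$ on a class. Then $I_{it}\le16\,h_{it}(d_{it})^2/\tau^4$. Since $h_{it}'-g_{it}'$ is $2r$-Lipschitz, we also have $|h_{it}'-g_{it}'|\le C\tau$ on $[-1,2]$. It follows that
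$$w(d_{it})|h_{it}'(d_{it})|\le C\big(\tau+|d_{it}-z_{it}|+1\{\text{steep}\}\big).$$
This includes the case $z_{it}\notin[-1,2]$, where $w(d_{it})\ne0$ forces $|d_{it}-z_{it}|\ge1$. The average of $|d_{it}-z_{it}|$ is $O_P(\tau)$, and the first $k$ dates contribute at most $C\tau^2$. Summing over the $k=T\tau^2$ classes gives, uniformly in $h\in\M_r$,
$$\frac1{NT}\sum_{i,t}w(d_{it})|h_{it}'(d_{it})|\le O_P(\tau)+C\Big(\frac{\|h^D\|_2^2}{NT\tau^4}+\frac\ell N\Big).$$

Now let $h$ be a hidden signal and let $\xi_t$ be the sign of $\Delta_t(h)$. Define $\bar h$ as in the proof of \eqref{keyT}. That construction and \eqref{shrink} use no assumption on the doses. Then $\E[T^{-1}\sum_t|\Delta_t(h)|]\le\E[\Delta(\xi\bar h)]+C(NT)^{-2}$. The last display applied to $\bar h$ gives
$$\omega_{2R}\le O_P(\tau)+C\ell/(N\tau^4)$$
for the time-specific target. Choose $k=\lceil T(\ell/N)^{2/5}\rceil$ and apply Theorem \ref{th.design}. \qed

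\end{document}
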